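# Recovering the Order of Missing Entries in the Low Rank Gaussian Copula, down to Zero Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A noiseless low rank matrix can be completed exactly from a few entries. In real tables, however, each column is distorted by an unknown increasing function, which preserves only the order within the column. This paper determines how well that order can be completed under the low rank Gaussian copula. We consider an $n\times p$ matrix with $p\le n$, latent rank $k\ge2$, noise variance $\sigma^2\le1/2$, arbitrary strictly increasing marginals, and loadings that obey regularity conditions met by random loadings. Entries are observed independently with probability at most $1/2$, giving $m$ per row and $d$ per column on average. Once $m$ exceeds a fixed power of $k\log n$, a polynomial time algorithm estimates the probability that one missing entry exceeds another in its column with mean squared error $(\sigma+1/d)/m$, up to a factor polynomial in $k\log n$. It needs no knowledge of the marginals, $k$ or $\sigma$. For random loadings, we show that no estimator has a better rate. Without noise, the fraction of misordered pairs therefore falls with the *square* of the sampling rate. Moreover, all but about a $1/m$ fraction of the missing entries are then placed between the correct two consecutive observed values.

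## 1 Introduction

Low rank matrix completion (LRMC) is exact in the absence of noise [4]. With noise, its error is proportional to the noise level and can be quantified entry by entry [5]. These guarantees require the recorded values themselves to have low rank. A nonlinear change of units in each column is enough to void them.

The low rank Gaussian copula (LRGC) of Zhao and Udell [22] removes this requirement. It passes a Gaussian factor model through an unknown monotone function in each column, and it supplies imputations together with their uncertainty. Zhao and Udell bound the imputation error at high signal-to-noise ratio when all parameters are known. They leave the estimation error open.

High signal-to-noise ratio is where estimation matters most. Suppose a column has $d$ observed entries. Its empirical distribution function, from which the marginal is usually estimated [15, 22], locates a latent value to within about $d^{-1/2}$, however small the noise. Consecutive observed values are only about $1/d$ apart. It is therefore unclear whether any efficient method achieves an analogue of exact completion.

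**Our contribution.** We show that one does, and we find the optimal rate as the noise decreases to zero. The results concern strictly increasing marginals, $p\le n$, $k\ge2$, $\sigma^2\le1/2$, and entries observed independently with probability $q\le1/2$. Write $m=qp$ and $d=qn$. The upper bounds require regular loadings (Definition 2) and $m\ge(k\log n)^{C_0}$, and they hide a factor $(k\log n)^C$.

1. We give a polynomial time algorithm that estimates the probability of each comparison between missing entries of a column with mean squared error $(\sigma+1/d)/m$. It adapts to the marginals, the rank and the noise level.
2. We show that without noise it misorders a fraction $1/(md)$ of the pairs, in expectation. It also places all but a fraction $1/m$ of the missing entries in the correct gap between observed values.
3. We prove a matching lower bound for random loadings. We also show that known marginals leave an error of order at least $\sigma/m$. Unknown marginals are thus free, up to the hidden factor, whenever $\sigma\ge1/d$.

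**Related work.** Factor analysis from column orders goes back to Kruskal and Shepard [13], and rank-based inference for copulas was developed by Hoff [9]. Ganti, Balzano and Willett [7] complete a matrix through one unknown Lipschitz link. Their mean squared error bound contains a term $\sqrt{k/p}$ even without noise. Gunasekar, Koyejo and Ghosh [8] allow a separate monotone function in each column. They bound the generalization error of a surrogate loss at the inverse square root of the sample size. Katz-Samuels and Scott [12] prove consistency in a nonparametric model.

Rates for low rank ranking are also known under logistic-type noise with a bounded dynamic range [17, 18], a setting that excludes vanishing noise. Exact comparisons are studied in ordinal embedding [1, 6], where the data are ordered distances. The papers on completion and ranking just cited assume less about the factors than we do. To our knowledge, none gives an error quadratic in the sampling rate or locates missing entries between consecutive observations.

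Several of our ingredients are borrowed. These are spectral initialization with a corrected diagonal [3], least squares over transformations [2], Hermite expansions of Gaussian correlations [14], and linearization of a low rank product [23]. We also use Hellinger bounds for likelihood estimators [21], coloring of dependent sums [11], and Ramsey reduction to order-invariant procedures [16]. The main new step is a rigidity estimate (Lemma 4). It remains valid when each marginal has nearly as many free parameters as observations.

## 2 Notation and background

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product. The symbol $\|\cdot\|$ denotes the operator norm of a matrix, or the $L^2$ norm of a function of standard Gaussian variables. The standard normal CDF is $\Phi$, and $\operatorname{avg}_j$ is an average over $j\in[p]$. Throughout, $p\le n$, $k\ge2$, $0\le\sigma^2\le1/2$, $q\le1/2$, and
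$$m=qp,\qquad d=qn,\qquad \eta=\sigma+1/d,\qquad B=k\log n,\qquad R=\sqrt k+10\sqrt{\log n}.$$
The constants $c,C>0$ depend only on the regularity parameter $A$ below and may change between lines. We write $a\lesssim b$ for $a\le B^Cb$, and $\tilde O(b)$ for a quantity whose norm is $\lesssim b$.

**Low rank Gaussian copula.** We use the real-valued case of the model in [22].

**Definition 1.** Let $U\in\mathbb R^{p\times k}$ have unit rows $u_j$, and let $W=\sqrt{1-\sigma^2}\,U$ have rows $w_j$. For independent $t_i\sim N(0,I_k)$ and $\epsilon_{ij}\sim N(0,1)$, set
$$\theta_{ij}=w_j\cdot t_i,\qquad z_{ij}=\theta_{ij}+\sigma\epsilon_{ij},\qquad x_{ij}=g_j(z_{ij}),$$
where each $g_j$ is strictly increasing. We observe $X=(x_{ij})$ on a set $\Omega$ that contains each position independently with probability $q$.

No smoothness is assumed of the $g_j$. The loadings must be spread over many directions.

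**Definition 2.** The matrix $U$ is *$A$-regular*, for $A\ge1$, if the following hold for all unit $v$, all $|t|\le R$, all $l\in[p]$ and all $s>0$.

- (R1) $\operatorname{avg}_j k(u_j\cdot v)^2\ge1/A$ and $\operatorname{avg}_j k^2(u_j\cdot v)^4\le A$.
- (R2) $\operatorname{avg}_j\mathbf 1\{1-(u_j\cdot u_l)^2\le s^2\}\le A(s+p^{-1/4})$.
- (R3) $\operatorname{avg}_j(u_j\cdot v)^2\,\mathbf 1\{|u_j\cdot t|\le1\}\ge B^{-A}$.
- (R4) $\|P\circ(UU^\top)^{\circ2}\|\le1-1/A$, where $P$ projects onto the column space of $U$.

Condition (R1) controls conditioning, and (R2) limits nearly parallel columns. Condition (R3) lets each row be located from its moderate entries. Condition (R4) prevents nonlinear functions of the columns from imitating the low rank structure. The conditions hold for the loadings used in the simulations of [22].

**Lemma 1.** *There are absolute constants $A,C$ such that, if $p\ge B^C$, independent uniform unit vectors $u_j$ are $A$-regular with probability at least $1-n^{-10}$.*

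The proofs are in Appendix A.

## 3 Completing the order

Section 3.1 defines the target, Section 3.2 gives the algorithm, and Section 3.3 states the error bounds.

### 3.1 Comparisons and their uncertainty

A *pair* $e$ consists of two positions $(i,j),(i',j)$ in one column, with $i<i'$. For any matrix $M$, write $M_e=M_{ij}-M_{i'j}$. The outcome of the pair is $y_e=\mathbf 1\{X_e>0\}$. An oracle that knows the whole signal matrix $\Theta=(\theta_{ij})$ would assign it the probability
$$\pi_e=\Phi\big(\Theta_e/(\sqrt2\sigma)\big),$$
which equals $y_e$ when $\sigma=0$.

**Definition 3.** The *risk* of estimates $\hat\pi_e\in[0,1]$ is
$$\mathcal R(\hat\pi)=\frac1{pn^2}\,\mathbb E\sum_{e:\ e\cap\Omega=\emptyset}(\hat\pi_e-\pi_e)^2 .$$

This is the excess Brier score over the oracle. It is small only if both the predicted order and its stated uncertainty are accurate.

### 3.2 Fitting the model

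Assign each observed entry at random to one of three folds $\Omega_1,\Omega_2,\Omega_3$. The first two stages take a rank $k$ and a noise guess $\bar\sigma$ as inputs, and the third stage selects them. The constants $L$ and $C_1$ below are sufficiently large in terms of $A$.

**Stage I: estimate the factors.** This stage uses only $\Omega_1$, whose sampling rate is $q_1=q/3$. Fix disjoint blocks $I_1,\dots,I_5$ of $\lfloor n/5\rfloor$ rows.

*Step 1 (scores and bins).* Let $\hat F_j$ be the empirical CDF of column $j$ on $I_1$. Define the score $\phi_j$ by clipping $\hat F_j$ to $[1/d,1-1/d]$ and applying $\Phi^{-1}$. Set
$$\alpha=\Phi(-L),\qquad J=\lfloor d/B^2\rfloor,\qquad \mu=(1-2\alpha)/J.$$
For $r\in[J]$, *bin* $r$ of column $j$ is the set where $\alpha+(r-1)\mu<\hat F_j\le\alpha+r\mu$. The union of the bins is the *window* of the column.

A *step function* $h_j$ takes a value $h_{jr}$ on bin $r$ and vanishes outside the window. Let $h^0_j$ have the values $\zeta_r=\Phi^{-1}(\alpha+(r-\frac12)\mu)$, which sum to zero. Let $S_i$ be the set of columns in which row $i$ has an entry of $\Omega_1$ inside the window.

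*Step 2 (pilot).* Let $\hat z_i$ have coordinates $\phi_j(x_{ij})$ on $\Omega_1$ and zero elsewhere. For $b=2,3$, form $G_b=(|I_b|q_1^2)^{-1}\sum_{i\in I_b}\hat z_i\hat z_i^\top$ and reset its diagonal to $1-\bar\sigma^2$. Factor the best positive semidefinite rank $k$ approximation of $G_2$ as $W_0W_0^\top$, and project the rows of $W_0$ onto the unit ball. Set
$$\hat W=G_3W_0(W_0^\top W_0)^{-1},\qquad \hat t_i\in\arg\min_t\sum_{j\in S_i}|h^0_j(x_{ij})-\hat w_j\cdot t|\quad(i\in[n]).$$
If $\bar\sigma\ge d^{-1/2}$, end the stage with $(\tilde T,\tilde V)=(\hat T,\hat W)$.

*Step 3 (joint linear fit).* Define the linearized residual
$$\operatorname{res}_{ij}(h,V,f)=h_j(x_{ij})-v_j\cdot\hat t_i-\hat w_j\cdot f .$$
Minimize $\sum_{i\in I_4}\sum_{j\in S_i}\operatorname{res}_{ij}(h,V,f_i)^2$ over step functions $h_j$ and vectors $v_j,f_i$. The constraint is that $(\psi,\Gamma)=(h-h^0,V-\hat W)$ satisfies
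$$\sum_r\zeta_r\psi_{jr}=0\ \ (j\in[p]),\qquad\sum_{j,r}\psi_{jr}\hat w_j=0,\qquad\hat W^\top\Gamma=0.\tag{1}$$
These equations fix the column scales, the origin and the basis of the factors.

*Step 4 (robust refits).* The *row update* under $(h,V)$ is
$$\hat t_i+\arg\min_f\sum_{j\in S_i}|\operatorname{res}_{ij}(h,V,f)|.$$
For $i\in I_5$, let $t'_i$ be the update under the fit of Step 3. In column $j$, group the rows of $I_5$ that fall in each bin into disjoint couples, in index order. Set $\tilde v_j=\hat w_j+\gamma$, where $\gamma\perp\hat w_j$ minimizes
$$\sum_{\text{couples }(i,i')}\big|\hat w_j\cdot(t'_i-t'_{i'})+\gamma\cdot(\hat t_i-\hat t_{i'})\big|.\tag{2}$$
Let $\tilde h_{jr}$ be a median of $\tilde v_j\cdot t_i'$ over the rows of $I_5$ in bin $r$. For every $i\in[n]$, let $\tilde t_i$ be the row update under $(\tilde h,\tilde V)$.

**Stage II: resolve the close pairs.** Set $M^0=\tilde T\tilde V^\top$ and
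$$\delta=B^{C_1}(\bar\sigma+1/d),\qquad\tau=\bar\sigma+B^{C_1}\big(\bar\sigma/\sqrt d+1/d^2\big).$$
Let $\mathcal M$ be the polytope of matrices $\tilde TY^\top+F\tilde V^\top$ that are entrywise within $\delta$ of $M^0$, where $Y\in\mathbb R^{p\times k}$ and $F\in\mathbb R^{n\times k}$. Find $\hat M\in\mathcal M$ that maximizes, to additive accuracy $1$, the concave function
$$\sum_{e\subset\Omega_2,\ |M^0_e|\le3\delta}\log\Phi\big((2y_e-1)M_e/(\sqrt2\tau)\big).\tag{3}$$
The resulting probabilities are $\Phi(\hat M_e/(\sqrt2\tau))$, for all pairs $e$.

**Stage III: validate.** The last fold selects the rank and the noise guess.

> **Algorithm 1: Order completion**
>
> **Input:** $X$ observed on $\Omega$, the rate $q$, and the constant $A$.
>
> 1. Run Stages I and II for every rank in $\{2,\dots,p\}$ and every $\bar\sigma\in\{0,n^{-2},2n^{-2},\dots,1\}$. A run with an undefined step returns probabilities $1/2$.
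> 2. Clip all probabilities to $[n^{-10},1-n^{-10}]$.
> 3. Select the run with the largest sum of Bernoulli log likelihoods over the pairs $e\subset\Omega_3$.
>
> **Output:** the probabilities $\hat\pi_e$ of the selected run.

Each run consists of sorting, linear algebra, linear programs and one concave maximization over a polytope. The total time is polynomial in $n$.

### 3.3 Error bounds

**Theorem 1 (Upper bound).** *For each $A$ there are $C_0,C$ with the following property. Suppose the data follow Definition 1, $U$ is $A$-regular, and $m\ge B^{C_0}$. Then Algorithm 1 satisfies*
$$\mathcal R(\hat\pi)\le B^C\,\frac{\sigma+1/d}{m}.$$

Stage I recovers both factors to accuracy about $\sigma+1/d$, up to changes that preserve every column order. The linear space in Stage II then misses the signal only by the product of the two factor errors. Without noise this product is about $1/d^2$, far below the spacing of the observations.

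**Corollary 1 (Order and gap recovery).** *Under the conditions of Theorem 1, the following hold.*

1. *Predict $y_e$ by $\mathbf 1\{\hat\pi_e>1/2\}$. The expected number of misordered pairs of missing entries is at most $pn^2\big(C\sigma+B^C/(md)\big)$.*
2. *In polynomial time, each missing entry can be assigned one of the intervals into which the observed values of its column divide the line. The expected number of missing entries outside their intervals is at most $np\,(C\sigma d+B^C/m)$.*

For $\sigma=0$, the first bound is $B^Cn/q^2$. At a constant sampling rate, the whole completed matrix has $\tilde O(n)$ misordered pairs among order $pn^2$. The second bound gives prediction intervals that contain no observed value in their interior, yet miss only a fraction $\tilde O(1/m)$ of the entries.

**Theorem 2 (Lower bound).** *Suppose the data follow Definition 1, the $u_j$ are independent and uniform on the sphere, $n\ge3$ and $m\ge\log n$. Let the risk also average over $U$. There is an absolute $c>0$ such that, for every estimator, some strictly increasing marginals give*
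$$\mathcal R(\hat\pi)\ge c\,\frac{\sigma+1/d}{m}.$$
*Even when the marginals are known, every estimator has $\mathcal R(\hat\pi)\ge c\sigma/m$.*

By Lemma 1, the two theorems determine the minimax risk for random loadings up to the factor $B^C$, whenever $m\ge B^{C_0}$.

## 4 Conclusion

Exact matrix completion has an efficiently computable analogue under unknown increasing marginals. For random loadings, the optimal error $(\sigma+1/d)/m$ treats the spacing of the observations as additional noise. Three limitations remain. The power of $k\log n$ is not optimized. Ordinal marginals, which create ties, are not covered. Finally, the algorithm is designed for analysis, and we have not evaluated it empirically.

## Broader Impact

Accurate comparison probabilities can help when decisions depend on rankings of unobserved values. Our guarantees rely on Gaussian factors and on entries missing completely at random. Coverage should be checked on held-out data before the very short intervals of Corollary 1 are trusted.

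## A Proofs

**Setup.** Algorithm 1 depends only on the order within columns, so in its analysis we take $x_{ij}=z_{ij}$. "With high probability" (w.h.p.) means with probability $1-O(n^{-20})$, simultaneously over all rows, columns and bins.

We choose $L$ first, then $C_1$, and $C_0$ last. In particular, $n$ and $B$ exceed any required constant, and $m$ exceeds any required power of $B$. The symbol $o(1)$ denotes a quantity that can be made smaller than any prescribed constant by taking $L$ large and then $C_0$ large.

Let $H^2$ denote one minus the Hellinger affinity. It is subadditive over products and satisfies $H^2\le\mathrm{TV}\le\sqrt2H$. Applied to numbers in $[0,1]$, $H$ and $\mathrm{KL}$ refer to Bernoulli laws. We use four standard facts.

**(F1)** [19] Let $S$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $b$, and let $\lambda=\lambda_{\min}(\mathbb ES)$. For $0<\varepsilon<1$,
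$$\Pr\{\lambda_{\min}(S)\le(1-\varepsilon)\lambda\}\le De^{-\varepsilon^2\lambda/(2b)}.$$
Also $\|S-\mathbb ES\|\le C(\sqrt{bx\|\mathbb ES\|}+bx)$ with probability at least $1-2De^{-x}$.

**(F2)** [20, Lemma 5.4] For $W,W_0\in\mathbb R^{p\times k}$, some orthogonal $O$ satisfies
$$\|W_0O-W\|_F^2\le C\|W_0W_0^\top-WW^\top\|_F^2/\lambda_{\min}(W^\top W).$$

**(F3)** [10] Sample the elements of a finite set independently. Let $S=\sum_eb_e\mathbf 1\{e\text{ is fully sampled}\}$, where the $e$ are subsets and $b_e\ge0$. Then
$$\Pr\{S\le\mathbb ES/2\}\le e^{-(\mathbb ES)^2/(8\bar\Delta)},\qquad\bar\Delta=\sum_{e\cap e'\ne\emptyset}b_eb_{e'}\Pr\{e\cup e'\text{ is fully sampled}\}.$$
The sum is over ordered $(e,e')$ and includes $e=e'$. General weights follow from unit weights by repeating sets and scaling.

**(F4)** If $M\succeq0$ and $\Sigma$ is a correlation matrix, then $0\preceq M\circ\Sigma\preceq\|M\|I$. This is the Schur product theorem applied to $M$ and to $\|M\|I-M$.

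### A.1 Proof of Lemma 1

The slabs $\{|u\cdot v|\le x\}$, their complements, and intersections of two such sets form a class of VC dimension $O(k)$. By the VC inequality, w.h.p. all their empirical frequencies are within $C\sqrt{B/p}$ of their probabilities.

Integrating over $x\in[0,1]$ shows that the averages in (R1) are within $0.01$ of their expectations, which are $1$ and at most $3$.

For uniform $u$, the variable $|u\cdot v|$ is stochastically at most the absolute cosine of a uniform angle. Hence
$$\Pr\{1-(u\cdot v)^2\le s^2\}\le s,\tag{4}$$
which gives (R2). The same comparison gives $\Pr\{|u\cdot t|\le1\}\ge c/R$ for $|t|\le R$. Also $\Pr\{|u\cdot v|\le x\}\le C\sqrt k\,x$. Take $x=c'/(R\sqrt k)$ with $c'$ small. Then a fraction at least $c/R$ of the columns satisfy both $|u_j\cdot t|\le1$ and $|u_j\cdot v|>x$. This gives (R3).

For (R4), we have $P\preceq1.1(k/p)UU^\top$. By the Schur product theorem,
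$$\|P\circ(UU^\top)^{\circ2}\|\le1.1\,\frac kp\,\|(UU^\top)^{\circ3}\|=1.1\,k\,\big\|\operatorname{avg}_ju_j^{\otimes3}(u_j^{\otimes3})^\top\big\|.$$
Each summand has Frobenius norm one. By bounded differences, the average is w.h.p. within $C\sqrt{\log n/p}$ of its mean. The nonzero eigenvalues of the mean are those of the kernel $(u\cdot u')^3$ on the sphere. They equal $3/(k(k+2))$ and $6/(k(k+2)(k+4))$, on harmonics of degree one and three. Since $k\ge2$, the displayed quantity is at most $0.9$. ∎

### A.2 Accuracy of Stage I

**Proposition 1.** *Assume the conditions of Theorem 1. Run Stage I with the true rank and $\sigma\le\bar\sigma\le\sigma+n^{-2}$. W.h.p. there are vectors $t_i^*,v_j^*$ of norm $\lesssim1$ and scalars $a_j,b_j$ such that $t_i^*\cdot v_j^*=a_j\theta_{ij}+b_j$ and*
$$|a_j-1|\lesssim d^{-1/2},\qquad|\tilde t_i-t_i^*|\lesssim\eta,\qquad|\tilde v_j-v_j^*|\lesssim\min(\eta,d^{-1/2}).$$

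We first prove three lemmas. The first handles all the absolute deviation regressions.

**Lemma 2.** *Let $x_1,\dots,x_N$ be vectors with $|x_l|\le r$ and $\sum_lx_lx_l^\top\succeq\lambda NI$. Suppose $|y_l-x_l\cdot\beta|\le\varepsilon$ for all but at most $\lambda N/(4r^2)$ indices. Then every minimizer $\hat\beta$ of $\sum_l|y_l-x_l\cdot\beta'|$ satisfies $|\hat\beta-\beta|\le4r\varepsilon/\lambda$.*

*Proof.* Put $v=\hat\beta-\beta$. Then $\sum_l|x_l\cdot v|\ge\lambda N|v|/r$, and the exceptional indices contribute at most $\lambda N|v|/(4r)$. In passing from $\beta$ to $\hat\beta$, each ordinary term of the objective rises by at least $|x_l\cdot v|-2\varepsilon$. Each exceptional term falls by at most $|x_l\cdot v|$. Thus $0\ge\lambda N|v|/(2r)-2N\varepsilon$. ∎

Call row $i$ *typical* if $|t_i|\le R$, $\max_j|\epsilon_{ij}|\le R$, the row has at most $m$ entries in $\Omega_1$, and
$$\lambda_{\min}\Big(\sum_{j:\,(i,j)\in\Omega_1,\ |z_{ij}|\le2}w_jw_j^\top\Big)\ge mB^{-A}/24 .$$
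Given $t_i$, each column with $|u_j\cdot t_i|\le1$ enters this sum independently with probability at least $q/6$. By (R3), (F1) and Gaussian concentration, a row is atypical with probability at most $n^{-40}$.

**Lemma 3 (Pilot).** *The following hold w.h.p.*

1. *Each window lies between $[-L+1,L-1]$ and $[-L-1,L+1]$. Each bin has Gaussian mass $(1+o(1))\mu$ and length $\lesssim1/d$.*
2. *On the window, $|h_j^0(z)-z|\lesssim d^{-1/2}$.*
3. *After a common rotation, $|\hat w_j-w_j|\lesssim d^{-1/2}$. Every typical row has $|\hat t_i-t_i|\lesssim\sigma+d^{-1/2}$.*

*Proof.* Each column has between $cd$ and $d$ observations in $I_1$. Put $\nu=\min(\Phi,1-\Phi)$. Bernstein's inequality on a quantile grid, with monotone interpolation, gives
$$|\hat F_j(z)-\Phi(z)|\le C\sqrt{\nu(z)\log n/d}+C\log n/d\quad\text{for all }z.\tag{5}$$
This locates the windows and proves part 2.

Each bin lies between order statistics whose ranks differ by $\mu$ times the sample size, up to $O(1)$. This difference is at least $cB^2$, so a Chernoff bound gives the stated mass. The length bound follows because the Gaussian density is bounded below on the window.

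The derivative of $\Phi^{-1}$ at $\Phi(z)$ is at most $C/\nu(z)$. Where $\nu(z)\ge C'\log n/d$ with $C'$ large, (5) therefore gives $|\phi_j(z)-z|^2\le C\log n/(d\nu(z))$. Elsewhere we use $|\phi_j|\le\sqrt{2\log d}$. Integration yields $\|\phi_j-\mathrm{id}\|\lesssim d^{-1/2}$. Conditional on block $I_1$, every entry of $\mathbb EG_b-WW^\top$ is thus $\tilde O(d^{-1/2})$.

We may discard rows with more than $m$ entries. W.h.p. there are none, and discarding them changes expectations by at most $n^Ce^{-cm}$. Each $\hat z_i\hat z_i^\top$ then has norm $\lesssim m$. Their sum has expectation of norm $\lesssim n(q^2p+q)\lesssim dm$. Removing the diagonal at most doubles an operator norm, so (F1) gives
$$\|G_2-WW^\top\|\lesssim\frac{m\sqrt d}{nq^2}+\frac p{\sqrt d}\lesssim\frac p{\sqrt d}.$$

By (F2) and (R1), $\|W_0-W\|_F\lesssim\sqrt{p/d}$ after a rotation. Projecting the rows preserves this bound. All later steps are equivariant under rotations, so we take the rotation to be the identity. It follows that
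$$\|(W_0^\top W_0)^{-1}\|\lesssim1/p,\qquad W^\top W_0(W_0^\top W_0)^{-1}=I+\tilde O(d^{-1/2}).$$

Now condition on $I_2$ as well. Apart from its diagonal term, row $j$ of $G_3W_0$ is a sum over $I_3$ of independent vectors of norm $\lesssim m/(nq^2)=p/d$. Each is nonzero with probability at most $q$. Bernstein's inequality and the bias bound show that row $j$ of $(G_3-WW^\top)W_0$ is $\tilde O(p/\sqrt d)$. Hence $|\hat w_j-w_j|\lesssim d^{-1/2}$.

For a typical row, $|S_i|\le m$ and $\lambda_{\min}(\sum_{j\in S_i}\hat w_j\hat w_j^\top)\gtrsim m$. All residuals at $t_i$ are $\lesssim\sigma+d^{-1/2}$. Lemma 2 finishes the proof. ∎

For step functions $\psi_j$ and a matrix $\Gamma$ with rows $\gamma_j$, write $N^2=\sum_j(\|\psi_j\|^2+|\gamma_j|^2)$.

**Lemma 4 (Rigidity).** *Suppose $\sigma\le d^{-1/2}$. W.h.p., for all $(\psi,\Gamma)$ satisfying (1) and all vectors $f_i$,*
$$\sum_{i\in I_4}\sum_{j\in S_i}\big(\psi_j(z_{ij})-\gamma_j\cdot\hat t_i-\hat w_j\cdot f_i\big)^2\ge c\,d\,N^2 .$$

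*Proof.* Condition on the first three blocks, with the conclusions of Lemma 3 in force. Consider a fresh row $(t,z)$, with observed columns $O$ and windowed observed columns $S$. Define $\xi_j=\psi_j(z_j)-\gamma_j\cdot t$, and write $\|\xi\|^2=\mathbb E|\xi|^2$. Let $\hat P$ project onto the column space of $\hat W$. Then $\|\hat P-P\|=o(1)$ and $\hat P_{jj}\lesssim1/p$.

*A gap in the population.* Let $\beta_{j\ell}$ be the coefficients of $\psi_j$ in the orthonormal Hermite basis, and put $\beta_\ell=(\beta_{j\ell})_j$. By Lemma 3 and Cauchy–Schwarz,
$$\beta_{j0}=\mu\sum_r\psi_{jr}+o(1)\|\psi_j\|,\qquad\beta_{j1}=\mu\sum_r\zeta_r\psi_{jr}+o(1)\|\psi_j\|.$$
So (1) gives $|\hat P\beta_0|+|\beta_1|=o(1)N$ and $\hat P\Gamma=0$. Consequently $\|\xi\|^2=(1+o(1))N^2$. Moreover, $\hat P$ maps the affine part of $\xi$ to a vector of norm $o(1)N$.

Let $\xi'$ be the part of $\xi$ of degree at least two, and let $\Sigma$ be the correlation matrix of $z$. The Hermite covariance identity gives
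$$\|P\xi'\|^2=\sum_{\ell\ge2}\beta_\ell^\top(P\circ\Sigma^{\circ\ell})\beta_\ell .$$
Here $\Sigma=(UU^\top)\circ\big((1-\sigma^2)\mathbf 1\mathbf 1^\top+\sigma^2I\big)$. For $\ell\ge2$, the matrix $\Sigma^{\circ\ell}$ is therefore the entrywise product of $(UU^\top)^{\circ2}$ with a correlation matrix. By (F4) and (R4), $\|P\circ\Sigma^{\circ\ell}\|\le1-1/A$.

Let $\bar\xi_j$ equal $\xi_j$ when $z_j$ is in its window, and zero otherwise. Outside the window $\xi_j=-\gamma_j\cdot t$, and this event has probability $o(1)$. Cauchy–Schwarz gives $\|\xi-\bar\xi\|=o(1)N$. We conclude that
$$\|\bar\xi\|^2=(1+o(1))N^2,\qquad\|\hat P\bar\xi\|^2\le(1-1/A+o(1))N^2.\tag{6}$$

*Rows with a nearly complete design.* Let $\mathcal G$ be the event that
$$|t|\le R,\qquad\sum_{j\in S}\hat w_j\hat w_j^\top\succeq\Big(1-\frac1{4A}\Big)q_1\hat W^\top\hat W .$$
We claim that $\Pr(\mathcal G^c\mid z_j,\ j\in O)=o(1)$, uniformly over $j$ and $|z_j|\le L+1$. The first condition fails with conditional probability $o(1)$ by Gaussian concentration.

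For the second condition, take $s=L^{-1/4}$. If $1-(u_j\cdot u_l)^2>s^2$, then $|w_j\cdot w_l|\le1-s^2/2$. The conditional probability that $|z_l|>L-1$ is then at most $2\Phi(2-\sqrt L/2)=o(1)$. By (R2), the other columns $l$ form a fraction $o(1)$.

By Markov's inequality, with conditional probability $1-o(1)$ only a fraction $o(1)$ of the coordinates leave their windows. By (R1) and Cauchy–Schwarz, any fraction $\varepsilon$ of the columns contributes at most $A^{3/2}\sqrt\varepsilon\,W^\top W$ to $W^\top W$. Replacing $W$ by $\hat W$ costs a further relative error $o(1)$. Now apply (F1) to the random set $O$, after normalizing by $(\hat W^\top\hat W)^{-1/2}$. Conditioning on $j\in O$ can only increase the sum. This proves the claim.

The claim controls the contribution of $\psi_j(z_j)^2$ on $\mathcal G^c$. Cauchy–Schwarz controls that of $(\gamma_j\cdot t)^2$. Thus
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{j\in S}\xi_j^2\Big]\ge(1-o(1))q_1N^2.\tag{7}$$

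*Sampling the entries.* Define the positive semidefinite quadratic form
$$\mathcal L(\psi,\Gamma)=\mathbf 1_{\mathcal G}\min_f\sum_{j\in S}(\xi_j-\hat w_j\cdot f)^2 .$$
Let $D_O$ be the diagonal indicator matrix of $O$. On $\mathcal G$, the least squares formula gives
$$\mathcal L\ge\sum_{j\in S}\xi_j^2-\frac{|\hat PD_O\bar\xi|^2}{(1-1/(4A))q_1}.$$
Since $O$ is independent of $\bar\xi$, (6) gives
$$\mathbb E|\hat PD_O\bar\xi|^2\le q_1^2\|\hat P\bar\xi\|^2+q_1\max_j\hat P_{jj}\,\|\bar\xi\|^2\le q_1^2(1-1/A+o(1))N^2 .$$
Together with (7), this yields $\mathbb E\mathcal L\ge q_1N^2/(2A)$.

*Sampling the rows.* The bin masses give $\sup\psi_j^2\le CJ\|\psi_j\|^2$. Hence
$$\mathcal L\le C(J+R^2)N^2\le C(d/B^2)N^2.$$
Apply (F1) to the rows of $I_4$, on the subspace (1) with norm $N$. Its dimension is at most $2n^2$. The sum of the forms is at least $cdN^2$, except with probability $2n^2e^{-cB^2}$.

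This proves the lemma with $t_i$ in place of $\hat t_i$. W.h.p. each column has at most $d$ entries in $\Omega_1$, and $|\hat t_i-t_i|\lesssim d^{-1/2}$. The replacement therefore changes the square root of the sum by $o(1)\sqrt d\,N$. ∎

**Proof of Proposition 1.** If $\bar\sigma\ge d^{-1/2}$, then $\sigma\ge d^{-1/2}/2$, and Lemma 3 proves the result with $t_i^*=t_i$ and $v_j^*=w_j$. Assume now that $\bar\sigma<d^{-1/2}$.

*A feasible copy of the truth.* Let $\bar z_{jr}$ be the left endpoint of bin $r$, so that $\bar z_{jr}=\zeta_r+\tilde O(d^{-1/2})$. Define
$$a^\circ_j=\frac{\sum_r\zeta_r^2}{\sum_r\zeta_r\bar z_{jr}},\qquad E=\hat W^\top\operatorname{diag}(a^\circ)W,\qquad Q=E^{-1}\hat W^\top\hat W,\qquad b=-\frac1JE^{-1}\sum_{j,r}a^\circ_j\bar z_{jr}\hat w_j .$$
By Lemma 3 and $\sum_r\zeta_r=0$, each of $a_j^\circ-1$, $Q-I$ and $b$ is $\tilde O(d^{-1/2})$. Set
$$h^\circ_{jr}=a^\circ_j(\bar z_{jr}+w_j\cdot b),\qquad v^\circ_j=a^\circ_jQ^\top w_j,\qquad t_i^*=Q^{-1}(t_i+b).$$
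Substitution shows that $(h^\circ-h^0,V^\circ-\hat W)$ satisfies (1). For a typical row with $z_{ij}$ in bin $r$,
$$\operatorname{res}_{ij}(h^\circ,V^\circ,t_i^*-\hat t_i)=a^\circ_j(\bar z_{jr}-\theta_{ij})+(v^\circ_j-\hat w_j)\cdot(t_i^*-\hat t_i)=\tilde O(\eta).\tag{8}$$

Both this point and the minimizer $(h,V)$ of Step 3 therefore have objective $\lesssim pd\eta^2$. Apply Lemma 4 to their difference $(\psi,\Gamma)=(h-h^\circ,V-V^\circ)$. We obtain
$$\operatorname{avg}_l\big(\|\psi_l\|^2+|\gamma_l|^2\big)\lesssim\eta^2.\tag{9}$$

*Most rows in every bin are accurate.* Condition on the first four blocks. Take $i\in I_5$, and condition further on $(i,j)\in\Omega_1$ with $z_{ij}$ in a given bin. This event has probability at least $c/n$, so the row remains typical with probability $1-O(n^{-39})$.

For $0<s<1$, call column $l$ *bad* if
$$1-(u_j\cdot u_l)^2\le s^2\quad\text{or}\quad|\psi_l(z_{il})|+|\gamma_l|>\eta/s^2 .$$
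If the first inequality fails, the conditional density of $z_{il}$ is at most $1/s$. The Gaussian density is bounded below on the window, so the conditional mean of $\psi_l(z_{il})^2$ is at most $C\|\psi_l\|^2/s$. By (9), (R2) and Markov's inequality, the expected number of observed bad columns is $\lesssim m(s+m^{-1/4})$.

By (8), all other columns in $S_i$ have $|\operatorname{res}_{il}(h,V,t_i^*-\hat t_i)|\lesssim\eta/s^2$. Lemma 2 tolerates $\gtrsim m$ exceptions. Hence $|t_i'-t_i^*|\lesssim\eta/s^2$, except with conditional probability $\lesssim s+m^{-1/4}$. The hidden exponents do not depend on $s$.

Choose $s=B^{-C}$ so that this probability is at most $1/(200R^2)$. Call a row *accurate* if it is typical and satisfies the resulting bound $|t_i'-t_i^*|\lesssim\eta$.

*Every column is accurate.* Fix $j$, and condition on which rows of $I_5$ are observed in which of its bins. The rows remain independent. W.h.p. every bin receives at least $cB^2$ rows, and there are at least $cd$ couples. By Chernoff bounds, w.h.p. a strict majority of each bin is accurate. Also, at most a fraction $1/(36R^2)$ of the couples contain an inaccurate row.

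The components of the $t_i$ orthogonal to $u_j$ are unaffected by this conditioning. So the differences $t_i-t_{i'}$ have empirical second moment at least $\frac32I$ on $u_j^\perp$, w.h.p. By Lemma 3, the design vectors in (2) have second moment at least $I$ on $\hat w_j^\perp$. Their norms are at most $3R$.

Choose $a_j=1+\tilde O(d^{-1/2})$ so that $v_j^*=a_jQ^\top w_j$ satisfies $v_j^*-\hat w_j\perp\hat w_j$. Then $v_j^*\cdot t_i^*=a_j\theta_{ij}+b_j$, with $b_j=a_jw_j\cdot b$. At $\gamma=v_j^*-\hat w_j$, the residual of an accurate couple in (2) is
$$a_j(\theta_{ij}-\theta_{i'j})+\tilde O(\eta)=\tilde O(\eta),$$
because the two rows share a bin. Lemma 2 gives $|\tilde v_j-v_j^*|\lesssim\eta$. The majority property then gives $\tilde h_{jr}=a_j\bar z_{jr}+b_j+\tilde O(\eta)$ for every $r$.

*Every row is accurate.* As in (8), $\operatorname{res}_{ij}(\tilde h,\tilde V,t_i^*-\hat t_i)=\tilde O(\eta)$ for every typical row and every $j\in S_i$. Lemma 2 gives $|\tilde t_i-t_i^*|\lesssim\eta$. Since $\eta\le2d^{-1/2}$ in this case, the proposition follows. ∎

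### A.3 Proof of Theorem 1

We use two more lemmas. The first applies to both Stage II and Stage III.

**Lemma 5.** *Fix $\Theta$ and a set $\mathcal P$ of pairs in which each position occurs at most $D$ times. Sample the positions independently with probability $q'$, with fresh noise. Let $\mathcal F\subset(0,1)^{\mathcal P}$ be finite, and fix $f^\circ\in(0,1)^{\mathcal P}$. Suppose the log likelihood of $\hat f\in\mathcal F$, summed over the sampled pairs, is at least that of $f^\circ$ minus $2$. Then*
$$\mathbb E\sum_{e\in\mathcal P}H^2(\hat f_e,\pi_e)\le C\,\frac{(q'D+\log n)\log(n|\mathcal F|)}{q'^2}+C\sum_{e\in\mathcal P}\mathrm{KL}(\pi_e\|f_e^\circ).$$

*Proof.* Let $K=\lceil C(q'D+\log n)\rceil$. W.h.p. the graph of sampled pairs has degree at most $K$. Condition on such a graph, and split it into $2K$ matchings.

Let $\Lambda(f)$ be the summed log likelihood ratio of $f$ against $\pi$. Let $S(f)$ be the sum of $H^2(f_e,\pi_e)$ over the sampled pairs. Outcomes within a matching are independent. The contribution of one matching to $\Lambda/2+S$ therefore has exponential moment $\prod_e(1-H_e^2)e^{H_e^2}\le1$. By convexity,
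$$\mathbb E\exp\frac{\Lambda(f)/2+S(f)}{2K}\le1,\qquad\text{so}\qquad\mathbb E\max_{f\in\mathcal F}\big(\Lambda(f)/2+S(f)\big)\le2K\log|\mathcal F| .$$
Use $\Lambda(\hat f)\ge\Lambda(f^\circ)-2$ and average over the graph. This gives
$$\mathbb E\big[S(\hat f)\,;\ \text{degree}\le K\big]\le2K\log|\mathcal F|+1+\frac{q'^2}2\sum_{e\in\mathcal P}\mathrm{KL}(\pi_e\|f^\circ_e).$$

For fixed $f$, the mean of $S(f)$ is $\bar S(f)=q'^2\sum_{\mathcal P}H^2(f_e,\pi_e)$. In (F3) we have $\bar\Delta\le(1+2q'D)\bar S(f)\le K\bar S(f)$. A union bound shows that w.h.p.
$$\bar S(f)\le2S(f)+8K\log(n^{20}|\mathcal F|)\quad\text{for all }f\in\mathcal F.$$
There are at most $n^3$ pairs, so the exceptional events are negligible. ∎

**Lemma 6.** *Let $\rho>0$, $\tau=\sigma+\rho$, $|a-1|\le\min(1/2,\rho/\tau)$ and $|M-a\Delta|\le\rho$, with $\Delta\ne0$. Put $x=\Delta/(\sqrt2\sigma)$ and $x'=M/(\sqrt2\tau)$. Then*
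$$\mathrm{KL}(\Phi(x)\|\Phi(x'))\le C(\rho/\tau)^2e^{-c\Delta^2/\tau^2}.$$

*Proof.* By symmetry, assume $u=\Delta/\tau>0$. Then $x\ge u/\sqrt2$ and $u/3-1\le x'\le2(1+u)$.

If $\rho\ge\sigma$, then $\rho/\tau\ge1/2$. The divergence is at most the cross entropy, which is at most
$$-\log\Phi(x')-\Phi(-x)\log\Phi(-x')\le Ce^{-cu^2}.$$

If $\rho<\sigma$, then $|x-x'|\le C(\rho/\tau)(1+u)$. The derivative of $\mathrm{KL}(\Phi(x)\|\Phi(y))$ in $y$ is
$$\frac{(\Phi(y)-\Phi(x))\,\Phi'(y)}{\Phi(y)\Phi(-y)},$$
whose absolute value is at most $C(1+|y|)\,|\Phi(y)-\Phi(x)|$. Between $x$ and $x'$ we have $|y|\le C(1+u)$ and $\Phi'(y)\le Ce^{-cu^2}$. Integration proves the bound. ∎

**Proof of Theorem 1.** Consider the run with the true rank and $\sigma\le\bar\sigma\le\sigma+n^{-2}$. Put $\rho=\tau-\sigma$. Then
$$B^{C_1}\big(\sigma/\sqrt d+d^{-2}\big)\le\rho\lesssim\sigma/\sqrt d+d^{-2},\qquad\rho^2/\tau\lesssim\eta/d\le\eta/m.\tag{10}$$

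*The polytope nearly contains the signal.* Condition on $\Theta$ and the first fold, with Proposition 1 in force. Define
$$\Theta^*=T^*V^{*\top},\qquad M^*=\tilde TV^{*\top}+(T^*-\tilde T)\tilde V^\top .$$
Then $\Theta^*_e=a_j\Theta_e$ for pairs in column $j$. The difference $\Theta^*-M^*$ equals $(T^*-\tilde T)(V^*-\tilde V)^\top$. Its entries are
$$\lesssim\eta\min(\eta,d^{-1/2})\lesssim\sigma/\sqrt d+d^{-2}.$$
For large $C_1$, both $\Theta^*$ and $M^*$ are entrywise within $\delta$ of $M^0$, so $M^*\in\mathcal M$. Moreover,
$$|M_e^*-a_j\Theta_e|\le\rho,\qquad|a_j-1|\le\min(1/2,\rho/\tau).\tag{11}$$

*Distant pairs.* Let $\mathcal P$ consist of the pairs disjoint from $\Omega_1$ with $|M_e^0|\le3\delta$. If $|M_e^0|>3\delta$, then $\hat M_e$ and $\Theta_e^*$ have the same sign and magnitude at least $\delta$. Since $\delta/\tau\ge B^{C_1}/2$, the fitted and oracle probabilities are both within $n^{-20}$ of the same endpoint of $[0,1]$.

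*Close pairs.* A pair in $\mathcal P$ has $|\Theta_e|\le10\delta$. The entries of a column of $\Theta$ are independent with bounded density. So w.h.p. every position occurs in at most $D=Cn\delta$ pairs of $\mathcal P$.

The polytope $\mathcal M$ has dimension at most $k(n+p)$. It has an entrywise $n^{-20}$-net of log cardinality $\lesssim n$. Since $\delta\le n$ and $\tau\ge n^{-2}$, moving $\hat M$ to the net changes (3) by less than $1$. It changes the summed Hellinger loss negligibly.

Positions outside $\Omega_1$ enter $\Omega_2$ independently, with probability $q'\in[q/3,q]$ and fresh noise. Apply Lemma 5 to the net, with $f^\circ$ given by $M^*$. Its first term is
$$\lesssim d\eta\,n/q^2=pn^2\eta/m.$$

Each $\Theta_e$ has bounded density. By (11) and Lemma 6, the second term, averaged over $\Theta$, is at most
$$C(\rho/\tau)^2\sum_e\mathbb E\,e^{-c\Theta_e^2/\tau^2}\le Cpn^2\rho^2/\tau .$$
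By (10), the probabilities $f$ of this run satisfy
$$\mathbb E\sum_{e\cap\Omega_1=\emptyset}H^2(f_e,\pi_e)\lesssim pn^2\eta/m.\tag{12}$$
Clipping and the failure events do not affect this bound, because $\eta/m\ge n^{-2}$.

*Validation.* Condition on $\Theta$ and the first two folds. Apply Lemma 5 to all pairs disjoint from $\Omega_1\cup\Omega_2$, with $D=n$. Take $\mathcal F$ to be the $O(n^3)$ clipped runs and $f^\circ$ to be the run above. The first term is at most $Cd\log n/q^2\lesssim pn^2\eta/m$.

The inequality $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$ gives $\mathrm{KL}(\pi_e\|f_e^\circ)\le C\log n\cdot H^2(f^\circ_e,\pi_e)$ for clipped probabilities. So (12) controls the second term. Finally, $(\hat\pi_e-\pi_e)^2\le2H^2(\hat\pi_e,\pi_e)$. ∎

### A.4 Proof of Corollary 1

A wrong prediction has $(\hat\pi_e-y_e)^2\ge1/4$. The noise on a missing pair is independent of the data, so
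$$\mathbb E(\hat\pi_e-y_e)^2=\mathbb E(\hat\pi_e-\pi_e)^2+\mathbb E\,\pi_e(1-\pi_e).$$
The last term is at most $C\sigma$, because $\Theta_e$ has bounded density. Theorem 1 and $B^C\sigma/m\le\sigma$ prove part 1.

For part 2, split $\Omega$ at random into two halves and run Algorithm 1 on each. Compare a missing entry with each observed entry of its column, using the run that did not see that observed entry. If $r$ observed entries are predicted to be smaller, report the interval between the $r$th and $(r+1)$st observed order statistics, with infinite endpoints at the extremes. The interval is correct if all these comparisons are correct.

Given one half and the full matrix, each remaining position enters the other half with probability at most $q$. By part 1, the expected number of wrong comparisons used is at most
$$4q\cdot pn^2\big(C\sigma+B^C/(md)\big)=4np\,(C\sigma d+B^C/m).\qquad∎$$

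### A.5 Proof of Theorem 2

We first bound the information carried by a rank.

**Lemma 7.** *Partition the line at finitely many cut points. Let $Q_\theta$ be the law of the interval containing $\theta+\sigma\epsilon$, where $\epsilon\sim N(0,1)$. Let $r$ be the distance from $\theta$ to the nearest cut point. If $s>0$, $|\theta'-\theta|\le s$ and $\tau=\sigma+s$, then*
$$H^2(Q_\theta,Q_{\theta'})\le C(s/\tau)^2e^{-cr^2/\tau^2}.$$

*Proof.* If $r\le2\tau$, use $H^2\le\min(1,s^2/(8\sigma^2))$. Otherwise all points between $\theta$ and $\theta'$ lie in one interval, at distance at least $r/2>\sigma$ from its ends. If $s\ge\sigma$, then $H^2\le\mathrm{TV}\le2e^{-r^2/(8\tau^2)}$, which suffices.

If $s<\sigma$, consider the Fisher information at a point of the segment. It is $\sigma^{-2}\sum_I(\mathbb E[\epsilon\mathbf 1_I])^2/\Pr(I)$, summed over the events $I$ of landing in each interval. The central interval has probability at least $1/2$, and $\mathbb E[\epsilon\mathbf 1_I]=-\mathbb E[\epsilon\mathbf 1_{I^c}]$. By Cauchy–Schwarz, the information is at most
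$$3\sigma^{-2}\,\mathbb E\big[\epsilon^2\,;\ |\epsilon|\ge r/(2\sigma)\big]\le C\sigma^{-2}e^{-cr^2/\sigma^2}.$$
Finally, $H^2$ is at most $s^2/8$ times the largest information on the segment. ∎

**Proof of Theorem 2.** The loss is convex, so we may assume the estimator is deterministic.

*Reduction to ranks.* Fix $\varepsilon>0$. Partition the line into finitely many cells, so fine that with probability $1-\varepsilon$ no two latent entries of a column share a cell. For an array of distinct even integers on $\Omega$, let $\bar\pi$ be the mean output of the estimator after independent $\mathrm{Uniform}(0,1)$ variables are added to the entries.

Color each set of $np$ positive even integers as follows. For every $\Omega$ and every ordering of its positions, insert the $|\Omega|$ smallest integers of the set in that order, and record $\bar\pi$ rounded to multiples of $\varepsilon$. There are finitely many colors. By Ramsey's theorem, some infinite set has all its $np$-subsets of one color. On this set, the rounded $\bar\pi$ depends only on $\Omega$ and the ordering.

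Choose members $N_{j,a}$ of this set, increasing in lexicographic order of column $j$ and cell $a$. With independent uniform variables $\upsilon_{j,a}$ on $(0,1)$, define
$$g_j(z)=N_{j,a}+\upsilon_{j,a}+\frac{\varepsilon\,\Phi(z)}{np}\qquad\text{for }z\text{ in cell }a .$$
These marginals are strictly increasing. When no cell is shared, dropping the last term changes the conditional law of the data by at most $\varepsilon$ in total variation. By convexity, the risk averaged over these marginals is at least the risk of a rank-based estimator, minus $C\varepsilon$. It therefore suffices to treat rank-based estimators.

*Moving one row.* Fix a pair $e$ with positions $(i,j),(i',j)$. Condition on both being missing, which has probability at least $1/4$. For a small constant $c_0$, choose $s\in(0,1]$ by continuity so that
$$m\,(s/\tau)^2\min(1,d\tau)=c_0,\qquad\tau=\sigma+s.\tag{13}$$
In particular, $\tau\ge c_0/n^2$.

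Let $v=sw_j/|w_j|^2$. Replacing $t_i$ by $t_i+v$ raises $\Theta_e$ by $s$. It moves every $\theta_{il}$ by at most $s$. Define
$$\mathcal E=\{|u_j\cdot t_i|\le1,\ -s<\Theta_e<\sigma\}.$$
Then $\Pr(\mathcal E)\ge c\tau$. On $\mathcal E$, the shift changes $\pi_e$ by at least $cs/\tau$, and it changes the Gaussian density of $t_i$ by at most a constant factor.

Condition on $U$, $\Omega$ and the latent variables of all rows other than $i$. Let $\ell(t)$ be the conditional squared error for $e$ when $t_i=t$. Let $\mathrm{TV}$ be the distance between the laws of the rank data at $t_i$ and at $t_i+v$. A change of variables and the two-point inequality give
$$\mathbb E\,\ell(t_i)\ge c\,\mathbb E\big[\mathbf 1_{\mathcal E}\big(\ell(t_i)+\ell(t_i+v)\big)\big]\ge c\,\tau(s/\tau)^2\big(1-\mathbb E[\mathrm{TV}\mid\mathcal E]\big).\tag{14}$$

*The move is hard to detect.* For each observed $(i,l)$, the ranks reveal only which interval contains $z_{il}$. The cut points are the other observed latent values of column $l$. Under the conditioning, these observations are independent across $l$. Let $r_l$ be the distance from $\theta_{il}$ to the nearest cut point.

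Bound $e^{-cr_l^2/\tau^2}$ by a sum over the cut points, and average given $\mathcal E$. Rows other than $i,i'$ supply standard normal cut points independent of $\mathcal E$ and $\theta_{il}$. Together they contribute at most $Cd\tau$.

Given $U$, $t_i$ and $u_j\cdot t_{i'}$, the cut point $z_{i'l}$ is Gaussian with variance at least $(1-(u_j\cdot u_l)^2)/2$. For $l\ne j$, the direction $u_l$ is independent of $u_j$ and $\mathcal E$. By (4), this cut point contributes at most
$$C\tau\log(e+1/\tau)\le Cd\tau\log(e/c_0),$$
where we used $d\ge\log n$.

By Lemma 7, subadditivity and (13), the squared Hellinger distance between the two laws has conditional mean at most $Cc_0\log(e/c_0)$. For small $c_0$, this gives $\mathbb E[\mathrm{TV}\mid\mathcal E]\le1/2$. Now (13) and (14) yield
$$\mathbb E\,\ell(t_i)\ge\frac{c\,\tau}{m\min(1,d\tau)}\ge c\,\frac{\sigma+1/d}m .$$
Summing over pairs proves the first claim.

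*Known marginals.* The data are now equivalent to the observed $z_{ij}$. For $\sigma>0$, take $s=c_0\sigma/\sqrt m$ and use (14) for these data. The squared Hellinger distance has conditional mean at most $ms^2/(8\sigma^2)=c_0^2/8$. Hence $\mathcal R(\hat\pi)\ge cs^2/\tau\ge c\sigma/m$. ∎
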